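\documentclass[aps,amssymb,amsmath,prl,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title{Frozen noise build-up and leader neurons in stochastic quorum percolation at large quorum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bursts in neuronal cultures are triggered by noise, yet they tend to start at the same places and with the same neurons. We prove that random wiring alone produces both effects in stochastic quorum percolation on metric networks. We take a quorum $m$ much larger than the logarithm of the number of neurons and at most a small multiple of the mean degree, and a noise strength $\xi m$ with any fixed $0<\xi<1$. Neurons have bounded extent, and their contacts become synapses independently with a probability $\alpha$ bounded away from $0$ and $1$. The bursting time is then asymptotically exponential, with mean $\exp[(\gamma(\xi)/\alpha+o(1))m^2]$, and the noise builds up through volleys of asymptotically deterministic sizes. Our main result is that this build-up is frozen. For $\alpha$ outside a set of vanishing measure, the wiring selects groups $L_1,L_2,\dots$ of order $m$ neurons around a single site. For each fixed $t$, with probability tending to one, the $t$-th volley is $L_t$ up to $o(m)$ neurons. No hubs, plasticity or heterogeneous thresholds are needed.
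\end{abstract}


\maketitle

A burst in a dissociated neuronal culture arrives at a random time, but its beginning is reproducible. Bursts nucleate at a few fixed locations, a phenomenon known as noise focusing~\cite{Orlandi13}. They are also announced by a small and stable set of first-to-fire neurons, or leaders~\cite{Eytan06,Eckmann08}. Noise focusing has a mesoscopic theory~\cite{Orlandi17}. Leaders have been attributed to a tail of very large in-degrees~\cite{Eckmann10}, and ordered recruitment has been obtained in simulations of broadly heterogeneous networks~\cite{Bauermeister18}.

Orlandi and Casademunt~\cite{SQP} identified the build-up of noise before nucleation as the basic open problem. To study it they introduced stochastic quorum percolation (SQP), a dynamical version of quorum percolation~\cite{Cohen10}. They derived its mean-field phase diagram, and found numerically that at low noise metric networks burst much sooner than their randomized conjugates. Related work treats ignition from random seeds in spatial graphs~\cite{Tlusty09,Falgas21} and crossover times of reversible spin dynamics on random graphs~\cite{Dommers16,Hollander19}. These results do not determine which vertices carry the escape in a given realization of the network.

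Here we answer this question for SQP, in the regime of a quorum that is large compared with the logarithm of the network size and a noise strength proportional to the quorum. Theorem~\ref{th:time} gives the exact exponent of the bursting time and the sizes of the successive volleys of the build-up. Exponentially many choices of neurons attain this exponent. Theorem~\ref{th:frozen} shows that, for most values of the synaptic probability, the network nevertheless uses essentially one of them: the same neurons fire in the same order in almost every burst.

The conclusion resembles low-temperature localization in disordered systems. There it is proved by relating the replica overlap to a derivative of the free energy; see Bates and Chatterjee~\cite{Bates20} and the references therein. We borrow the idea of a sum rule for the overlap. SQP, however, is not given by a Hamiltonian, and conditioning on a burst involves a near-critical stage of uncontrolled length. Our sum rule instead combines Russo's formula with monotonicity and the gap in Jensen's inequality. It says that if the build-up varied from burst to burst, adding synapses would shorten the bursting time faster than Theorem~\ref{th:time} allows.

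The model is defined on a directed graph $G$ without loops, with a set $V$ of $N$ neurons. Let $S_t\subset V$ be the set of active neurons, and let $k_w(S)$ be the number of inputs that $w$ receives from $S$. Given $S_t$, each neuron $w$ belongs to $S_{t+1}$ independently with probability $p(k_w(S_t))$, where
\[
p(k)=\Pr\big(\mathrm{Poisson}(x)\ge m-k\big).
\]
Here $m$ is the quorum and $x$ the noise strength. Using the same Poisson shots shows that the trajectory is increasing in $S_0$ and in $G$. We write $P_S,E_S$ for the dynamics started from $S$, and omit the index for the silent state $S=\emptyset$. The bursting time is $T=\min\{t:S_t=V\}$.

We let $m\to\infty$ with $x=\xi m$ and $\xi\in(0,1)$ fixed, and put $d=1-\xi$. For $0\le u\le d$ define
\[
g(u)=\log\frac{1-u}{\xi},\qquad I(u)=\int_u^d g(s)\,ds,
\]
and set $g=I=0$ for $u>d$. The function $I$ is convex, nonincreasing and Lipschitz. For all $k\ge0$,
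\begin{equation}
c\,m^{-1/2}e^{-mI(k/m)}\le p(k)\le e^{-mI(k/m)},\qquad p(k+1)\ge e^{g(k/m)}p(k).
\label{eq:p}
\end{equation}
The first two bounds follow from Stirling's formula and Chernoff's inequality. The last follows by summing $\Pr(X=j-1)=(j/x)\Pr(X=j)$ over $j\ge m-k$, where $X$ is Poisson with mean $x$.

It helps to begin at the mean-field level. Suppose that neurons are connected with probability $\alpha$. A volley of $am/\alpha$ spikes then gives each neuron about $am$ inputs. By Eq.~\eqref{eq:p}, a prescribed set of $a'm/\alpha$ neurons fires next with probability roughly $\exp[-a'I(a)m^2/\alpha]$. We therefore assign to a sequence $(a_t)_{t\in\mathbb Z}$ in $[0,d]$ the cost
\[
\mathcal C(a)=\sum_t a_{t+1}I(a_t).
\]
A \emph{ramp} is a sequence equal to $0$ for all very negative $t$ and to $d$ for all large $t$. Let $\gamma=\gamma(\xi)$ be the infimum of $\mathcal C$ over ramps. Lemma~\ref{lem:profile} below shows that exactly one sequence $0=u_0<u_1<u_2<\cdots$ with limit $d$ has cost $\gamma$. It obeys
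\begin{equation}
u_{t+1}\,g(u_t)=I(u_{t-1})\quad(t\ge1),\qquad \gamma=\sum_{t\ge1}u_tI(u_{t-1}).
\label{eq:EL}
\end{equation}
For example, at $\xi=0.4$ one finds numerically $(u_1,u_2,u_3)\approx(0.26,0.51,0.59)$ and $\gamma\approx0.147$.

We now turn to the networks of Refs.~\cite{Orlandi13,SQP}. An ordered pair $(v,w)$ of distinct neurons is a \emph{contact} if the axon of $v$ meets the dendritic disc of $w$. Let $H$ be the set of contacts. The network $G$ keeps each contact as a synapse independently with probability $\alpha$, and $\mathbb P_\alpha,\mathbb E_\alpha$ refer to this randomness. Throughout, $\alpha\in[\alpha_0,\alpha_1]$ with $0<\alpha_0<\alpha_1<1$ fixed. We allow any sequence of contact graphs $H$ with the following properties.
\begin{itemize}
\item[(A1)] $\log N=o(m)$.
\item[(A2)] $V$ is partitioned into cells of at least $3m/\alpha_0$ neurons, and the cells are the vertices of a connected graph. Any two neurons in the same cell or in adjacent cells are in contact in both directions.
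\item[(A3)] The neurons that contact a given neuron lie in at most $R$ cells, with $R$ fixed.
\end{itemize}
For the culture networks, place the cell bodies uniformly at random with density $\rho$ on a square or torus of side at least $r$. Assume that dendritic radii are at least $r$, and that radii and axon lengths are at most a fixed multiple of $r$. The shape of the axons is arbitrary. Take as cells squares of side between $r/4$ and $r/3$, adjacent when they share a side. Since an axon starts at its cell body, neurons in equal or adjacent cells are in contact. If (A1) holds and $\rho r^2\ge100m/\alpha_0$, then Chernoff's inequality gives (A2) and (A3) with probability tending to one. The mean degree $\bar K$ is of order $\rho r^2$, so the density condition asks that $m$ be at most a small multiple of $\bar K$.

To define the build-up, consider the last silent time before $T$. Let $\tau$ be the first later time at which at least $u_1m/(2\alpha)$ neurons are active. The $t$-th \emph{volley} is $B_t=S_{\tau+t-1}$, for $t\ge1$.

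\begin{theorem}[Bursting time]\label{th:time}
Assume (A1)--(A3) and $x=\xi m$. Uniformly in $\alpha\in[\alpha_0,\alpha_1]$, the network $G$ has the following properties with $\mathbb P_\alpha$-probability tending to one.

(i) $\log ET=(\gamma/\alpha+o(1))m^2$, and $T/ET$ converges in law to an exponential variable of mean one. The expected number of non-silent times before $T$ is $o(ET)$.

(ii) For each fixed $t$, $|B_t|=(u_t/\alpha+o(1))m$ with probability tending to one.

(iii) Let $M$ be the number of synapses and $\Delta$ the largest in- or out-degree, and suppose that $M\ge16\Delta^2$. On a uniformly random simple directed graph with the same degrees as $G$, $\log T\ge c(\xi)\,m^2M/\Delta^2$ with probability tending to one, where $c(\xi)>0$.
\end{theorem}

For the culture networks $M/\Delta^2$ is of order $N/\bar K$. Randomizing a large culture thus multiplies the logarithm of the bursting time by at least a constant times its area. In the metric network the exponent depends neither on the area nor on the degree.

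Our main result concerns the identity of the neurons in the volleys. Define the \emph{leaders of rank $t$} by
\[
L_t=\{v\in V:\ P(v\in B_t)>1/2\}.
\]
For given parameters, this set is a function of the wiring alone.

\begin{theorem}[Frozen build-up]\label{th:frozen}
Assume (A1)--(A3) and $x=\xi m$. For every fixed $t\ge1$,
\begin{equation}
\int_{\alpha_0}^{\alpha_1}\mathbb E_\alpha E\,|B_t\,\triangle\,L_t|\;d\alpha=o(m).
\label{eq:main}
\end{equation}
Consequently, for $\alpha$ outside a set whose Lebesgue measure tends to zero, and for each fixed $t$, with probability tending to one,
\[
|B_t\,\triangle\,L_t|=o(m),\qquad |L_t|=(u_t/\alpha+o(1))m .
\]
Suppose also that contacts only join cell bodies within distance $r_*$. Then, in the same sense, all but $o(m)$ neurons of $L_t$ lie within distance $tr_*$ of one point $z(G)$, which does not depend on $t$.
\end{theorem}

The proofs start with the mean-field problem. Below, $c$ and $C$ denote positive constants that do not depend on $m$ or $\alpha$.

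\begin{lemma}\label{lem:profile}
There is a unique sequence $0=u_0<u_1<\cdots$ with limit $d$ and cost $\gamma$. Write $I_t=I(u_t)$ and $F_t=u_tg(u_t)$.

(a) Equation~\eqref{eq:EL} holds, and $I_t+g(u_t)\le C2^{-t}$.

(b) For all $J\ge1$ and $\delta>0$ there is $\kappa>0$ with the following property. Index a ramp of cost at most $\gamma+\kappa$ so that $a_1$ is its first entry not below $u_1/2$. Then $|a_t-u_t|\le\delta$ for $1\le t\le J+1$.

(c) For every $t\ge0$ there is $b_t>0$ such that every sequence $(\omega_s)_{s\ge0}$ in $\{0,\pm1\}$ with $\omega_t\ne0$ satisfies
\[
\Big|\sum_s\omega_sI_s\Big|+\Big|\sum_s\omega_sF_s\Big|\ge b_t .
\]
\end{lemma}

\begin{proof}
Padding a finite piece of a sequence with $0$'s on the left and $d$'s on the right gives a ramp. Hence
\begin{equation}
\sum_{j=s}^{t-1}a_{j+1}I(a_j)\ge\gamma-a_sI(0)-d\,I(a_t).
\label{eq:pad}
\end{equation}
Any sequence with $\lim_{t\to-\infty}a_t=0$ and $\limsup_{t\to\infty}a_t=d$ therefore costs at least $\gamma$. Call it \emph{extremal} if it costs exactly $\gamma$.

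Fix $h\in(0,d)$. Take ramps with costs tending to $\gamma$, each indexed so that its first entry not below $h$ has index $1$. Let $a$ be a pointwise subsequential limit. By Fatou's lemma, $\mathcal C(a)\le\gamma$. Since $I(a_t)\ge I(h)$ for $t\le0$, finiteness of the cost gives $a_t\to0$ as $t\to-\infty$. If $\limsup_{t\to\infty}a_t<d$, the same argument gives $a_t\to0$ as $t\to\infty$. But the approximating ramps pay at least $hI(h)$ for the step from index $0$ to $1$. By Eq.~\eqref{eq:pad} they also pay at least $\gamma-a_tI(0)-o(1)$ after index $t$. This is impossible for large $t$, so $a$ is extremal.

Now let $a$ be any extremal sequence. We have $\partial\mathcal C/\partial a_t=I(a_{t-1})-a_{t+1}g(a_t)$. No entry equals $d$, since this derivative would be positive at the first such entry. Deleting the entry $a_t$ cannot lower the cost, so
\begin{equation}
a_tI(a_{t-1})\le a_{t+1}\,[I(a_{t-1})-I(a_t)].
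\label{eq:skip}
\end{equation}
Thus $a_t>0$ implies $a_{t-1}<a_t$ and $a_{t+1}>0$. At a positive entry the derivative vanishes, which is the recursion in Eq.~\eqref{eq:EL}. As $g$ is concave and decreasing on $[0,d]$,
\[
\tfrac12(d-u)g(u)\le I(u)\le(d-u)g(u).
\]
Hence $a_t>0$ implies $a_{t+1}>I(a_{t-1})/g(a_{t-1})\ge(d-a_{t-1})/2$. Since $a_t\to0$ at $-\infty$, there is a first positive entry. Give it index $1$. Then $a_2>d/2$, and Eq.~\eqref{eq:skip} gives $I(a_t)<I(a_{t-1})/2$ for $t\ge2$. With the recursion, this proves (a) for every extremal sequence.

For uniqueness, let $a$ and $a'$ be extremal and indexed in this way. Since $I$ is decreasing, term by term we have
\[
\mathcal C(a\wedge a')+\mathcal C(a\vee a')\le\mathcal C(a)+\mathcal C(a'),
\]
as in Aubry's crossing argument~\cite{Aubry83}. Both $a\wedge a'$ and $a\vee a'$ are therefore extremal, and we may assume $z=a'-a\ge0$. The entries $z_t\le d-a_t\le g(a_t)$ decay geometrically, so $\phi(s)=\mathcal C(a+sz)$ is smooth on $[0,1]$. On $[0,d]$ we have $I''(u)=(1-u)^{-1}$ and $I'''(u)=(1-u)^{-2}$. If $z\ne0$, then
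\[
\phi'''(s)=\sum_t\Big[3z_{t+1}z_t^2\,I''(a_t+sz_t)+(a_{t+1}+sz_{t+1})\,z_t^3\,I'''(a_t+sz_t)\Big]>0 .
\]
The recursion gives $\phi'(0)=\phi'(1)=0$, so $\phi'<0$ on $(0,1)$. This contradicts $\phi(0)=\phi(1)$ and proves uniqueness.

Part (b) follows from the compactness argument with $h=u_1/2$. Every limit is a shift of $u$ with $a_0\le u_1/2\le a_1$, and hence equals $u$.

For (c), we already know that $I_s>\sum_{j>s}I_j$ for $s\ge1$. Equations~\eqref{eq:EL} and~\eqref{eq:skip} give $F_j\le I_{j-1}-I_j$. Hence, for $s\ge2$,
\[
\sum_{j>s}F_j\le I_s\le(d-u_s)g(u_s)<F_s .
\]
Suppose that both sums in (c) vanish and $\omega\ne0$. The first sum forces $\omega_0\ne0$, say $\omega_0=1$. It then forces $\omega_1=-1$, because $\sum_{j\ge2}I_j<I_0$. So $\sum_{j\ge2}\omega_jI_j=I_1-I_0<0$, and the first nonzero $\omega_j$ with $j\ge2$ is $-1$. Since $F_0=0$, the second sum is negative, a contradiction. The left side of (c) is thus positive on the compact set $\{\omega:\omega_t\ne0\}$. It is continuous by (a), so its minimum is positive.
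\end{proof}

We next transfer the mean-field cost to the quenched network. Let $k_w^H(S)$ be the number of contacts from $S$ to $w$, and put $\eta=(\log N/m)^{1/4}$, which tends to zero. Let $\mathcal G$ be the event that the following two properties hold.
\begin{itemize}
\item[(G1)] For every $S$ with $|S|\le3m/\alpha_0$, fewer than $\eta m$ neurons $w$ have $|k_w(S)-\alpha k^H_w(S)|>\eta m$.
\item[(G2)] Every neuron receives at least $2m$ synapses from its own cell.
\end{itemize}
For fixed $S$ the variables $k_w(S)$ are independent binomials. By Hoeffding's inequality, (G1) fails with probability at most
\[
(N+1)^{3m/\alpha_0}\big(2Ne^{-2\alpha_0\eta^2m/3}\big)^{\eta m}\le\exp\big[(C-c/\eta)\,m\log N\big].
\]
Property (G2) fails with probability at most $Ne^{-cm}$. Hence $\mathbb P_\alpha(\mathcal G^c)\le N^{-3}$ for large $m$. All estimates below are uniform in $\alpha$ and in $G\in\mathcal G$.

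Let $\sigma=\min\{t\ge1:S_t=\emptyset\}$, and define
\[
q(G)=P(T<\sigma),\qquad \mu=P(\,\cdot\mid T<\sigma),\qquad y(S)=\alpha|S|/m .
\]
The process renews at silent times. Seen from the last silent time before $T$, it therefore has law $\mu$. We may thus study the volleys under $\mu$, with $\tau=\min\{t:y(S_t)\ge u_1/2\}$. We also write $\mu(\cdot)$ for expectations.

\begin{lemma}\label{lem:lower}
Fix $h\in[0,d]$ and $\epsilon>0$. Let $G\in\mathcal G$, and let $S$ contain at least $hm/\alpha$ neurons of one cell. For large $m$,
\[
P_S(T\le2N,\ T<\sigma)\ge\exp\Big\{-\big[\gamma-u_1(I(0)-I(h))+\epsilon\big]m^2/\alpha\Big\}.
\]
\end{lemma}

\begin{proof}
Choose $n\ge1$ with $2I_n<\epsilon/2$, and put $(a_0,\dots,a_{n+1})=(h,u_1,\dots,u_n,2)$. In the given cell choose sets $U_t$ of size $\lceil a_tm/\alpha\rceil$, with $U_0\subset S$. By monotonicity, (G1) and Eq.~\eqref{eq:p}, the probability that $S_t\supset U_t$ for all $t\le n+1$ is at least
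\[
\prod_{t=0}^n\prod_{w\in U_{t+1}}p(k_w(U_t))\ge\exp\Big\{-\Big[\sum_{t=0}^na_{t+1}I(a_t)+o(1)\Big]m^2/\alpha\Big\}.
\]
The sum is at most $\gamma-u_1(I(0)-I(h))+\epsilon/2$.

The rest is deterministic. By (G1), any $\lceil2m/\alpha\rceil$ active neurons in a cell give at least $m$ inputs to all but $\eta m$ neurons of that cell and of the adjacent ones. Each of these cells then has at least $\lceil2m/\alpha\rceil$ active neurons. Within $N$ steps, every cell has fewer than $\eta m$ inactive neurons. By (G2), all neurons fire in the next step.
\end{proof}

For the converse, let $\nu(S,U)$ be the number of pairs in $S\times U$ that are not contacts. Given $J\ge1$ and $\delta>0$ with $u_{J+1}+3\delta<d$, let $\mathcal A$ be the event
\[
|y(B_t)-u_t|\le\delta\quad(1\le t\le J+1),\qquad \nu(B_t,B_{t+1})\le\delta m^2\quad(1\le t\le J).
\]

\begin{lemma}\label{lem:upper}
On $\mathcal G$ we have $\log q(G)=-(\gamma/\alpha+o(1))m^2$. Moreover, $\mu(\mathcal A^c)\le e^{-cm^2}$ for large $m$, where $c$ depends on $J$ and $\delta$.
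\end{lemma}

\begin{proof}
Let $y(S),y(U)\le1$. By (G1), $\sum_{w\in U}I(k_w(S)/m)=\sum_{w\in U}I(\alpha k^H_w(S)/m)+o(m)$. Bound $I$ below by its tangent at $y(S)$ and use Eq.~\eqref{eq:p}. This gives
\begin{equation}
P_S(S_1\supset U)\le\exp\Big\{-\frac{m^2}{\alpha}\Big[y(U)I(y(S))+\alpha^2g(y(S))\frac{\nu(S,U)}{m^2}\Big]+o(m^2)\Big\}.
\label{eq:step}
\end{equation}
Call the square bracket the \emph{weight} of the step from $S$ to $U$.

Put $h=u_1/2$, fix $\epsilon\in(0,h)$, and let $\zeta=\min\{t:y(S_t)\ge d-\epsilon\}$. Note that $\tau\le\zeta\le T$. Suppose $y(S)<d-\epsilon$. By (G1), all but $\eta m$ neurons receive at most $(d-\epsilon/2)m$ inputs from $S$. With probability at least $1-2Ne^{-cm}$, none of these neurons fires, and the following step is silent. Hence
\begin{equation}
E_S(\zeta\wedge\sigma)\le4\qquad\text{for all }S.
\label{eq:green}
\end{equation}

A \emph{climb} is a sequence of sets $U_0,\dots,U_n$ with
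\[
y(U_0)<\epsilon,\qquad \epsilon\le y(U_t)<d-\epsilon\quad(0<t<n),\qquad |U_n|=\lceil(d-\epsilon)m/\alpha\rceil .
\]
Its weight is the sum of the weights of its steps. The process performs it from time $s$ if $S_{s+t}=U_t$ for $t<n$ and $S_{s+n}\supset U_n$. Each step weighs at least $\epsilon I(d-\epsilon)$. So there is $n_0=n_0(\epsilon)$ such that any $n_0$ steps weigh at least $\gamma+1$. Truncate longer climbs after $n_0$ steps. There remain $e^{O(m\log N)}=e^{o(m^2)}$ sequences. Sum Eq.~\eqref{eq:step} over these sequences, and over the starting time using Eq.~\eqref{eq:green}. For $b\le\gamma+1$ we obtain
\begin{equation}
P_S(\text{a climb of weight}\ge b\text{ is performed from a time }s<\zeta\wedge\sigma)\le e^{-(b-o(1))m^2/\alpha}.
\label{eq:climb}
\end{equation}

Padding the levels $y(U_t)$ of a climb to a ramp adds at most $C_0\epsilon$ to their cost, where $C_0=I(0)+g(0)$. Every climb therefore weighs at least $\gamma-C_0\epsilon$, even without the terms containing $\nu$. If $y(S_0)<\epsilon$ and $\zeta<\sigma$, the process performs a climb from the last time before $\zeta$ at which $y<\epsilon$. Thus
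\begin{equation}
\sup_{y(S)<\epsilon}P_S(\zeta<\sigma)\le e^{-(\gamma-C_0\epsilon-o(1))m^2/\alpha}.
\label{eq:reach}
\end{equation}
Since $\epsilon$ is arbitrary, this and Lemma~\ref{lem:lower}, applied to $S=\emptyset$, give the asymptotics of $q$.

For the second claim, we discard two parts of the event $\{T<\sigma\}$. The first is that the final climb weighs at least $\gamma+\epsilon$, and Eq.~\eqref{eq:climb} bounds its probability. The second is that $y$ drops below $\epsilon$ between $\tau$ and $\zeta$. Equations~\eqref{eq:step} and~\eqref{eq:green} give $P(\tau<\sigma)\le e^{-(hI(h)-o(1))m^2/\alpha}$. By the strong Markov property and Eq.~\eqref{eq:reach}, the second part has probability at most $e^{-(\gamma+hI(h)-C_0\epsilon-o(1))m^2/\alpha}$. For small $\epsilon$, the two parts together have $\mu$-probability at most $e^{-cm^2}$.

On the remaining event, $\tau$ is the first time in the final climb at which the level is at least $h$. The padded ramp costs at most $\gamma+(C_0+1)\epsilon$. Take $\epsilon<\delta$ so small that Lemma~\ref{lem:profile}(b) applies. The entries $a_1,\dots,a_{J+1}$ of this ramp are then within $\delta$ of $u_1,\dots,u_{J+1}$. They are below $d-\epsilon$, so they are the levels $y(B_t)$. Finally, the terms containing $\nu$ sum to at most $(C_0+1)\epsilon$, while $g(y(B_t))\ge g(d-2\delta)>0$ for $t\le J$. For small enough $\epsilon$, the event $\mathcal A$ holds.
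\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:time}]
Take $G\in\mathcal G$. Part (ii) is contained in Lemma~\ref{lem:upper}.

For (i), let $Z$ be the number of silent times before $T$. It is geometric with mean $1/q$. With $\ell=\sigma\wedge T$, Wald's identity gives $E(T-Z)=(E\ell-1)/q$. It is therefore enough to prove that $E\ell\to1$. By Eq.~\eqref{eq:green},
\[
E\ell\le1+4Np(0)+P(\zeta<\sigma)\sup_SE_S\ell ,
\]
and $Np(0)\to0$. If no neuron receives more than $dm/2$ inputs from $S$, the next step is silent with probability at least $1/2$. Otherwise, by (A3), some cell contains at least $dm/(2R)$ neurons of $S$. Then Lemma~\ref{lem:lower} applies with $h=\alpha_0d/(2R)$. Put $c_1=u_1(I(0)-I(h))\in(0,\gamma)$. Considering blocks of $2N$ steps, we get
\[
\sup_SE_S\ell\le2N\,e^{(\gamma-c_1+\epsilon)m^2/\alpha}.
\]
Choose $\epsilon$ with $(C_0+1)\epsilon<c_1$. Equation~\eqref{eq:reach} then gives $E\ell\to1$.

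For (iii), let $G^*$ be the randomized graph and $\beta=2\Delta^2/M$. We first show, by a standard switching argument~\cite{McKay81}, that $\Pr(W\subset G^*)\le\beta^{|W|}$ for every set $W$ of at most $M/4$ ordered pairs. Fix $(v,w)\in W$. In a graph containing $W$, pick an edge $(v',w')\notin W$ and replace these two edges by $(v,w')$ and $(v',w)$. At least $M-|W|-2\Delta(\Delta+1)\ge M/2$ choices create no loop or repeated edge. Each resulting graph contains $W\setminus\{(v,w)\}$ and arises in at most $\Delta^2$ ways. The claim follows by induction on $|W|$.

Let $k=\lceil dm/2\rceil$ and $n=\lfloor k/(2e^2\beta)\rfloor$. Since $k\le\Delta$ and $M\le N\Delta$, we have $kn\le M/4$ and $2n<N$. The probability that some set of $2n$ neurons gives at least $k$ inputs to each of $n$ neurons is at most
\[
N^{3n}\Big[\binom{2n}{k}\beta^k\Big]^n\le(N^3e^{-k})^n\to0 .
\]
Suppose that there is no such set. The activity can then first exceed $2n$ only if $n$ neurons fire with fewer than $k$ inputs each. This has probability at most $(Ne^{-mI(d/2)})^n$ per step. Hence $T\ge e^{cmn}$ with probability tending to one, and $n$ is of order $mM/\Delta^2$.
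\end{proof}

We come to the freezing of the build-up. Lemma~\ref{lem:upper} fixes the total increase of $\log q$ as synapses are added. We now bound the same increase from below, one synapse at a time. The mean effect of the new synapses on the volleys accounts for all of it, which leaves no room for fluctuations.

\begin{proof}[Proof of Theorem~\ref{th:frozen}]
Fix $J$, and take $\delta\le2^{-J}$ with $u_{J+1}+3\delta<d$. We let $m\to\infty$ first and $J\to\infty$ last. In this proof, $C$ and the constants in $O(\cdot)$ do not depend on $J$ or $\delta$.

\emph{Adding one synapse.} For a contact $e=(v,w)\in H\setminus G$, define
\[
\theta_e=\sum_{t=1}^Jg(u_t+2\delta)\,\one\big\{v\in B_t,\ w\in B_{t+1},\ k_w(B_t)\le(u_t+2\delta)m\big\},
\]
where $k_w$ refers to $G$. By Lemma~\ref{lem:profile}(a), $0\le\theta_e\le\Theta:=\sum_{t\ge1}g(u_t)<\infty$.

Consider a modified process in which $e$ transmits only in the steps from $B_t$ to $B_{t+1}$ with $t\le J$, and only when $k_w(B_t)\le(u_t+2\delta)m$. This rule is adapted, since $\tau$ is a stopping time. The process on $G+e$ dominates the modified one. The modified probability of $\{T<\sigma\}$ is therefore at most $q(G+e)$.

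The density of the modified law with respect to the law on $G$ has one factor for each such step with $v\in B_t$. Write $k=k_w(B_t)$. If $w$ fires, the factor is $p(k+1)/p(k)\ge e^{g(u_t+2\delta)}$, by Eq.~\eqref{eq:p}. If not, it is $(1-p(k+1))/(1-p(k))\ge1-e^{-cm}$. Hence
\[
q(G+e)\ge(1-e^{-cm})^J\,q(G)\,\mu(e^{\theta_e}).
\]
For $z\ge-\Theta$ we have $e^z\ge1+z+e^{-\Theta}z^2/2$. Apply this to $z=\theta_e-\mu(\theta_e)$, and use $\log(1+s)\ge s/(1+s)$. With $c_2=e^{-\Theta}/(2+2\Theta^2)$, we obtain
\begin{equation}
\log\frac{q(G+e)}{q(G)}\ge\mu(\theta_e)+c_2\Var_\mu(\theta_e)-2Je^{-cm}.
\label{eq:jensen}
\end{equation}
By (A1), the last term remains $o(1)$ after summation over all contacts.

\emph{Summing over contacts.} For $X,Y\subset V$, let $\theta(X,Y)$ be the sum of $\theta_e$ over the contacts $e\in H\setminus G$ from $X$ to $Y$. On $\mathcal G\cap\mathcal A$, uniformly in $X$ and $Y$,
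\begin{equation}
\theta(X,Y)=(1-\alpha)\sum_{t=1}^Jg(u_t)\,|X\cap B_t|\,|Y\cap B_{t+1}|+O(J2^{-J}m^2).
\label{eq:cut}
\end{equation}
Indeed, all but $\delta m^2$ pairs in $(X\cap B_t)\times(Y\cap B_{t+1})$ are contacts. By (G1) applied to $X\cap B_t$, the number of synapses among them is $\alpha$ times the number of contacts, up to $o(m^2)$. By (G1) applied to $B_t$, the restriction on $k_w(B_t)$ removes fewer than $\eta m$ targets. Finally, $g(u_t+2\delta)=g(u_t)+O(\delta)$.

Take $X=Y=V$. Equation~\eqref{eq:EL} gives $\sum_{t\ge1}u_tu_{t+1}g(u_t)=\gamma$. Using Lemma~\ref{lem:profile}(a) for the tail of this series, we find
\begin{equation}
\theta(V,V)=(1-\alpha)\frac{\gamma m^2}{\alpha^2}+O(J2^{-J}m^2).
\label{eq:total}
\end{equation}

\emph{The sum rule.} The function $G\mapsto q(G)$ does not depend on $\alpha$. Differentiating the polynomial $f(\alpha)=\mathbb E_\alpha\log q(G)$ gives Russo's formula~\cite{Russo81}, in the form
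\[
f'(\alpha)=\frac1{1-\alpha}\,\mathbb E_\alpha\sum_{e\in H\setminus G}\log\frac{q(G+e)}{q(G)} .
\]
Every term is nonnegative, so restricting to $\mathcal G$ gives a lower bound. Equations~\eqref{eq:jensen} and~\eqref{eq:total}, with $\theta_e\ge0$ and Lemma~\ref{lem:upper}, give for large $m$
\begin{equation}
f'(\alpha)\ge\frac{\gamma m^2}{\alpha^2}+c_2\,\mathbb E_\alpha\Big[\one_{\mathcal G}\sum_{e\in H\setminus G}\Var_\mu(\theta_e)\Big]-CJ2^{-J}m^2 .
\label{eq:russo}
\end{equation}
On the other hand, every graph has $q(G)\ge p(0)^N\ge e^{-CNm}$, and $\mathbb P_\alpha(\mathcal G^c)\le N^{-3}$. Lemma~\ref{lem:upper} therefore gives $f(\alpha)=-(\gamma/\alpha+o(1))m^2$, so that
\[
f(\alpha_1)-f(\alpha_0)=\int_{\alpha_0}^{\alpha_1}\frac{\gamma m^2}{\alpha^2}\,d\alpha+o(m^2).
\]
When we integrate Eq.~\eqref{eq:russo}, the leading terms cancel. What is left is
\begin{equation}
\int_{\alpha_0}^{\alpha_1}\mathbb E_\alpha\Big[\one_{\mathcal G}\sum_{e\in H\setminus G}\Var_\mu(\theta_e)\Big]d\alpha\le CJ2^{-J}m^2 .
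\label{eq:var}
\end{equation}

\emph{Recovering the volleys.} Take two independent samples from $\mu$ on the same network, and mark the second with a prime. Let $\langle\cdot\rangle$ denote integration over $\alpha$, the network and both samples, restricted to $\mathcal G\cap\mathcal A\cap\mathcal A'$. Put $D=\sum_e|\theta_e-\theta_e'|$. On this event at most $CJm^2$ of its terms are nonzero. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:var} give
\[
\langle D\rangle\le CJ2^{-J/2}m^2 .
\]
Let $\omega_s(v)=\one\{v\in B_{s+1}\}-\one\{v\in B'_{s+1}\}$ for $0\le s<J$, and $\omega_s(v)=0$ for $s\ge J$. Equations~\eqref{eq:cut} and~\eqref{eq:EL} give
\begin{align*}
(\theta-\theta')(X,V)&=\frac{(1-\alpha)m}{\alpha}\sum_{v\in X}\sum_s\omega_s(v)I_s+O(J2^{-J}m^2),\\
(\theta-\theta')(V,X)&=\frac{(1-\alpha)m}{\alpha}\sum_{v\in X}\sum_s\omega_s(v)F_s+O(J2^{-J}m^2).
\end{align*}
In the second line we used $F_0=0$, and absorbed the term $t=J$ of Eq.~\eqref{eq:cut} into the error. Both left sides are at most $D$ in absolute value. In each line, take for $X$ first the set where the inner sum is positive, and then the set where it is negative. By Lemma~\ref{lem:profile}(c), for $1\le t\le J$,
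\[
b_{t-1}\,|B_t\triangle B_t'|\le\sum_v\Big(\Big|\sum_s\omega_s(v)I_s\Big|+\Big|\sum_s\omega_s(v)F_s\Big|\Big)\le C\big(D/m+J2^{-J}m\big).
\]
The complement of $\mathcal G\cap\mathcal A\cap\mathcal A'$ contributes at most $N(N^{-3}+2e^{-cm^2})=o(1)$ to the mean of $|B_t\triangle B_t'|$. Hence
\[
\limsup_{m\to\infty}\frac1m\int_{\alpha_0}^{\alpha_1}\mathbb E_\alpha\,\mu^{\otimes2}\big(|B_t\triangle B_t'|\big)\,d\alpha\le\frac{CJ2^{-J/2}}{b_{t-1}} .
\]
The left side does not depend on $J$, so it is zero. With $\pi_v=\mu(v\in B_t)$,
\[
\mu\big(|B_t\triangle L_t|\big)=\sum_v\min(\pi_v,1-\pi_v)\le\sum_v2\pi_v(1-\pi_v)=\mu^{\otimes2}\big(|B_t\triangle B_t'|\big).
\]
This proves Eq.~\eqref{eq:main}.

\emph{The site.} By Markov's inequality and a diagonal argument, the integrand in Eq.~\eqref{eq:main} is $o(m)$ for every fixed $t$, outside a set of $\alpha$ of vanishing measure. For the remaining $\alpha$, Lemma~\ref{lem:upper} gives $|L_t|=(u_t/\alpha+o(1))m$ and $\nu(L_t,L_{t+1})=o(m^2)$ with probability tending to one. Let $z(G)$ be the position of a neuron contacted by the largest number of neurons of $L_1$. Since $\nu(L_1,L_2)=o(m^2)$, all but $o(m)$ neurons of $L_1$ contact it, and so lie within $r_*$ of $z(G)$. Likewise, all but $o(m)$ neurons of $L_{t+1}$ are contacted by at least half of $L_t$. The last claim follows by induction on $t$.
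\end{proof}

In this regime, noise focusing and leadership are one phenomenon: the build-up has a fixed site because it has fixed participants. These need not stand out anatomically. By (G1), the fraction of pairs in $L_t\times L_{t+1}$ that are synapses is $\alpha+o(1)$, as for any two groups of comparable size in one cell. If $H$ is regular, all degrees of $G$ are $(1+o(1))\bar K$ with high probability, and Theorem~\ref{th:frozen} still applies. The large degrees invoked in Ref.~\cite{Eckmann10} are therefore not necessary for leaders to exist.

Neither the randomness of the wiring nor a lower bound on the quorum can be dropped. For $\alpha=1$ and a complete contact graph, symmetry makes each volley a uniformly random set of its size. For a complete contact graph with $N=\lceil e^{2I(0)m}\rceil$, the network bursts in two steps with high probability, and the first volley consists of independent spontaneous spikes.

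The results have three limitations. They are asymptotic, and give no quantitative prediction at the quorum $m=15$ simulated in Ref.~\cite{SQP}. Theorem~\ref{th:frozen} allows an exceptional set of $\alpha$, which we expect to be unnecessary. It also controls any fixed number of volleys, which carry all but an arbitrarily small part of the cost $\gamma$, but not the near-critical stage after them. It therefore locates the build-up, and we have not proved that the macroscopic front first appears at the same place.

The sum rule~\eqref{eq:russo} uses little that is specific to neurons. It needs monotone dynamics, independent links, and an escape exponent whose derivative in the link density is accounted for by the optimal path. It would be interesting to know whether it also yields fixed groups of initiators in threshold models of contagion or of cascading failure.

\end{document}
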